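\documentclass[12pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\T}{\mathrm{T}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\op}{\mathrm{o}_{\mathrm{p}}}
\newcommand{\dto}{\stackrel{\mathrm{d}}{\to}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\hb}{\hat{\bm{\beta}}_{\lambda}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bt}{\bm{t}}
\newcommand{\by}{\bm{y}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\pd}{\bm{p}_{\lambda}^{\prime(2)}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
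\newcommand{\cX}{\mathcal{X}}

\title{\large\bf A Short Derivation of the AIC for
Non-concave Penalized Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Penalties such as the Bridge, the SCAD and the MCP select variables while
fitting a model, and the outcome depends on a tuning parameter. For
generalized linear models, Umezu, Shimizu, Masuda and Ninomiya obtained an
AIC for choosing it. They expanded the estimator in terms of the score,
computed the asymptotic bias of the fitted log-likelihood, and showed that
the actual bias converges to this value. We give a short elementary proof of
all three results. With the natural link, the log-likelihood ratio is a
linear function of the score minus a non-random convex function, which is
also the cumulant generating function of the score. It suffices to expand
this one function and to compare the objective at the estimator with its
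values at three other points. The proof uses no limit theory for random
functions and no large deviation theorem. It also shows that three
conditions previously imposed for moment convergence are unnecessary.
\end{abstract}

\section{Introduction}
A penalty with a singularity at the origin sets some estimated coefficients
exactly to zero. The best known example is the Lasso (\citealt{Tib96}). The
Bridge (\citealt{FraFri93}), the SCAD (\citealt{FanLi01}) and the MCP
(\citealt{Zha10}) shrink large coefficients less, at the price of a
non-convex objective. Each has a tuning parameter $\lambda$. To choose it by
the principle of \citet{Aka73}, one must know by how much the fitted
log-likelihood overstates the log-likelihood of new data.

For the Lasso, this bias was evaluated by \citet{ZouHasTib07} in Gaussian
regression and by \citet{NinKaw16} in generalized linear models.
\citet{USMN15}, cited below as USMN, treated penalties that behave like
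$\lambda|\beta|^{q}$ near zero, where $0<q\le1$. They found that the
asymptotic bias is the number of non-zero true coefficients, plus an explicit
Gaussian expectation when $q=1$. Their proof first establishes consistency
through uniform convergence of random functions. It then extends the argmin
inequality of \citet{HjoPol93} to non-convex objectives, applies the
extension separately for $q<1$ and $q=1$, and expands two log-likelihoods at
the estimator. Convergence of the actual bias comes from the polynomial-type
large deviation inequality of \citet{Yos11}, whose hypotheses are verified
under three additional conditions.

Parts of this argument have since been revisited. \citet{UmeNin16} treat the
Bridge through sparsity and the likelihood equation, but return to the
argument of USMN when an $\ell_1$ term survives in the limit.
\citet{BelKuc19} and \citet{HejWalBog25} obtain expansions and limit laws for
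general losses with convex penalties. \citet{MasShi17} and \citet{KinYos19}
prove moment bounds for broad classes of penalized estimators by way of the
large deviation inequality. \citet{Yos21} simplifies the hypotheses of that
inequality, which still include rates of convergence for the likelihood and
its Hessian.

The aim of this paper is to prove the results of USMN (their Theorems 1, 2
and 4 and Corollary 1) without this machinery. The data enter the problem
only through the score, and they enter linearly. We therefore replace the
score by a fixed vector and solve a deterministic problem. A single
inequality then bounds the estimator by the score, sample by sample, and it
yields existence, consistency, the rate of convergence and all moment bounds.
The bias needs no expansion, because its non-linear terms cancel exactly.

The individual devices have precedents. The local scaling and the form of the
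limiting objective go back to \citet{KniFu00}. Viewing a likelihood as a
linear perturbation of a deterministic function is the approach of
\citet{Spo24} to smooth problems. Moment generating functions were used for
the score by \citet{FahKau85}, and the covariance form of the bias is due to
\citet{Efr86}. Extending a local bound by convexity is the idea of
\citet{HjoPol93}, and a linear bound on the penalty increments appears in
\citet{KinYos19}. Our sparsity step is a deterministic form of the argument
in \citet{FanLi01}, \citet{Rad05} and USMN, and stability of minimizers under
quadratic growth is standard (\citealt{BonSha00}). Our contribution is to
combine these into a short proof, in which each of them is proved directly.

Section \ref{sec:setting} fixes the model and gives the two identities on
which the proof rests. The estimator is expanded in Section \ref{sec:asym},
the asymptotic bias is computed in Section \ref{sec:ic}, and moments are
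treated in Section \ref{sec:moment}. Section \ref{sec:disc} comments on the
scope of the method. The appendix contains the proofs of two lemmas.

\section{Setting and assumptions}
\label{sec:setting}
Let $f(\by;\bm{\theta})=\exp\{\by^{\T}\bm{\theta}-a(\bm{\theta})+b(\by)\}$ be
a natural exponential family on $\mathbb{R}^{r}$ with natural parameter space
$\Theta$. On the interior of $\Theta$ the function $a$ is smooth, and $\by$
has mean $a'(\bm{\theta})$, covariance matrix $a''(\bm{\theta})$ and finite
moments of all orders. We observe independent $\by_1,\ldots,\by_n$ with
densities $f(\cdot\,;\bX_i\bb^*)$. Here the $\bX_i$ are non-random
$r\times p$ matrices, and $\bb^*$ belongs to an open convex set
$\cB\subset\mathbb{R}^p$, which may be unbounded. Write $|\cdot|$ for the
Euclidean norm, and put
\[
g_i(\bb)=\log f(\by_i;\bX_i\bb),\qquad
\bJ_n(\bb)=\frac1n\sum_{i=1}^n\bX_i^{\T}a''(\bX_i\bb)\bX_i .
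\]
For fixed $\lambda>0$ and $q\in(0,1]$, the assumptions on the design and on
the penalty $p_\lambda$ are as follows.
\begin{itemize}
\item[(C1)] The $\bX_i$ lie in a compact set $\cX$, and $\bX\bb$ is interior
to $\Theta$ whenever $\bX\in\cX$ and $\bb\in\cB$.
\item[(C2)] $\bJ_n(\bb^*)$ tends to a positive-definite matrix $\bJ$.
\item[(C3)] $p_\lambda$ is even, non-decreasing on $[0,\infty)$, and
differentiable away from $0$.
\item[(C4)] $p_\lambda(0)=0$, and $p_\lambda(\beta)/|\beta|^q\to\lambda$ as
$\beta\to0$.
\end{itemize}
These are the conditions of USMN, who also regard $p_\lambda(0)=0$ as part of
(C4), except that we keep only part of their (C2). They make $p_\lambda$
continuous and non-negative. The estimator is
\begin{equation}
\hb\in\argmin_{\bb\in\cB}
\Bigl\{-\sum_{i=1}^ng_i(\bb)+\sqrt n\sum_{j=1}^pp_\lambda(\beta_j)\Bigr\}.
\label{eq:est}
\end{equation}
Any measurable choice of minimizer is allowed. On samples for which the
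minimum is not attained, $\hb$ may be any point of $\cB$.

Let $\bs_n=n^{-1/2}\sum_{i=1}^n\bX_i^{\T}\{\by_i-a'(\bX_i\bb^*)\}$ be the
normalized score. For $\bu\in\cU_n=\sqrt n(\cB-\bb^*)$, define the non-random
convex function
\[
H_n(\bu)=\sum_{i=1}^n\Bigl\{a\Bigl(\bX_i\bb^*+\frac{\bX_i\bu}{\sqrt n}\Bigr)
-a(\bX_i\bb^*)-a'(\bX_i\bb^*)^{\T}\frac{\bX_i\bu}{\sqrt n}\Bigr\}.
\]
By the definition of $g_i$,
\begin{equation}
\sum_{i=1}^n\{g_i(\bb^*+\bu/\sqrt n)-g_i(\bb^*)\}=\bu^{\T}\bs_n-H_n(\bu).
\label{eq:lr}
\end{equation}
The exponential of the left-hand side is a likelihood ratio and has mean one.
Hence
\begin{equation}
\E[\exp(\bu^{\T}\bs_n)]=\exp H_n(\bu).
\label{eq:mgf}
\end{equation}
Thus $H_n$ determines both the shape of the likelihood and the law of the
score. Expanding it gives everything we need to know about the model.

\begin{lem}\label{lem:H}
Assume (C1) and (C2), and let $4c$ be the smallest eigenvalue of $\bJ$.
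\begin{itemize}
\item[(R1)] $H_n(\bu)\to\bu^{\T}\bJ\bu/2$ and $H_n'(\bu)\to\bJ\bu$, uniformly
on bounded sets.
\item[(R2)] There are $\delta>0$ and $n_0$ such that, for $n\ge n_0$, the set
$\cU_n$ contains the ball $|\bu|\le\delta\sqrt n$, and
$H_n(\bu)\ge c|\bu|\min\{|\bu|,\delta\sqrt n\}$ on all of $\cU_n$.
\item[(R3)] $\bs_n\dto\bs\sim\mathrm{N}(\bm{0},\bJ)$, and
$\sup_n\E[|\bs_n|^k]<\infty$ for every $k\in\mathbb{N}$.
\end{itemize}
\end{lem}
\noindent
The proof is in Section \ref{app:H}.

\section{Asymptotic behavior}
\label{sec:asym}
\subsection{Deterministic preparations}
Put $\cJ^{(1)}=\{j:\beta_j^*=0\}$ and $\cJ^{(2)}=\{j:\beta_j^*\ne0\}$.
Superscripts, as in $\bu^{(1)}$ and $\bJ^{(12)}$, denote the corresponding
blocks, and $\bJ^{(22)-1}$ is the inverse of $\bJ^{(22)}$. For
$\bt\in\mathbb{R}^p$, let
\begin{align*}
\Pi_n(\bu)&=\sqrt n\sum_{j=1}^p
\{p_\lambda(\beta_j^*+u_j/\sqrt n)-p_\lambda(\beta_j^*)\},\\
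\nu_n(\bu;\bt)&=H_n(\bu)+\Pi_n(\bu)-\bu^{\T}\bt .
\end{align*}
By \eqref{eq:lr}, $\hb$ solves \eqref{eq:est} exactly when
$\bu_n=\sqrt n(\hb-\bb^*)$ minimizes $\nu_n(\cdot\,;\bs_n)$ over $\cU_n$. We
first study $\nu_n(\cdot\,;\bt)$ for non-random $\bt$.

For each $j$, the quotient
$\{p_\lambda(\beta_j^*+h)-p_\lambda(\beta_j^*)\}/|h|$ is bounded below over
$h\ne0$. Indeed, it is at least $-p_\lambda(\beta_j^*)/|h|$, which suffices
unless $\beta_j^*\ne0$ and $h$ is small, and in that case differentiability
applies. So there is a constant $L>0$ with $\Pi_n(\bu)\ge-L|\bu|$ for all $n$
and $\bu$. Put $R(\bt)=(|\bt|+L)/c$. For $n\ge n_0$, (R2) now gives
\begin{equation}
\nu_n(\bu;\bt)\ge c|\bu|\bigl[\min\{|\bu|,\delta\sqrt n\}-R(\bt)\bigr]
\qquad(\bu\in\cU_n).
\label{eq:key}
\end{equation}
If $R(\bt)<\delta\sqrt n$, the compact ball $|\bu|\le R(\bt)$ lies in
$\cU_n$. Outside this ball the continuous function $\nu_n(\cdot\,;\bt)$ is
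positive by \eqref{eq:key}, whereas $\nu_n(\bm{0};\bt)=0$. This proves the
next lemma.

\begin{lem}\label{lem:loc}
Assume (C1)--(C4). If $n\ge n_0$ and $R(\bt)<\delta\sqrt n$, then
$\nu_n(\cdot\,;\bt)$ attains its minimum over $\cU_n$, and every minimizer
satisfies $|\bu|\le R(\bt)$.
\end{lem}

To describe the limiting problem, let
\[
\cV=\{\bu\in\mathbb{R}^p:\bu^{(1)}=\bm{0}\}\quad\text{if }q<1,
\qquad \cV=\mathbb{R}^p\quad\text{if }q=1,
\]
and let $\pd=(p_\lambda'(\beta_j^*))_{j\in\cJ^{(2)}}$. Uniformly on bounded
subsets of $\cV$, the $j$-th term of $\Pi_n(\bu)$ tends to
$p_\lambda'(\beta_j^*)u_j$ for $j\in\cJ^{(2)}$ by (C3), and to $\lambda|u_j|$
for $j\in\cJ^{(1)}$ by (C4). (When $q<1$, the latter terms vanish on $\cV$.)
Together with (R1), this gives
\begin{equation}
\nu_n(\bu;\bt)\to\nu(\bu;\bt)=
\bu^{\T}\bJ\bu/2+\bu^{(2)\T}\pd+\lambda\|\bu^{(1)}\|_1-\bu^{\T}\bt
\label{eq:limit}
\end{equation}
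uniformly on bounded subsets of $\cV$. The difference $\nu_n-\nu$ does not
depend on $\bt$.

Since $\nu(\bu;\bt)-c|\bu|^2$ is convex, $\nu(\cdot\,;\bt)$ is strongly
convex. It therefore has a unique minimizer $\bw(\bt)$ over $\cV$, and
\begin{equation}
c|\bu-\bw(\bt)|^2\le\nu(\bu;\bt)-\nu(\bw(\bt);\bt)\qquad(\bu\in\cV).
\label{eq:growth}
\end{equation}
Take $\bu=\bw(\bt')$, and add the same inequality with $\bt$ and $\bt'$
exchanged. The result is
$2c|\bw(\bt)-\bw(\bt')|^2\le(\bt-\bt')^{\T}\{\bw(\bt)-\bw(\bt')\}$, so $\bw$
is Lipschitz continuous.

\begin{lem}\label{lem:approx}
Assume (C1)--(C4), and fix $M>0$. There are numbers $\varepsilon_n\to0$ and
$n_1$ such that, whenever $n\ge n_1$ and $|\bt|\le M$, every minimizer $\bu$
of $\nu_n(\cdot\,;\bt)$ over $\cU_n$ satisfies $\bu\in\cV$ and
$|\bu-\bw(\bt)|\le\varepsilon_n$.
\end{lem}
\noindent
Lemma \ref{lem:loc} compared a minimizer with the origin. Lemma
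\ref{lem:approx} compares it with the vector obtained by setting one of its
coordinates to zero, and then with $\bw(\bt)$; see Section \ref{app:approx}.

\subsection{Limiting distribution}
The map $\bw$ can be written down by completing a square. Minimizing $\nu$
over $\bu^{(2)}$ with $\bu^{(1)}$ held fixed shows that
\begin{equation}
\bw^{(2)}(\bt)=\bJ^{(22)-1}\{\bt^{(2)}-\pd-\bJ^{(21)}\bw^{(1)}(\bt)\}.
\label{eq:w2}
\end{equation}
If $q<1$, then $\bw^{(1)}(\bt)=\bm{0}$. If $q=1$, substituting the optimal
$\bu^{(2)}$ into $\nu$ shows that $\bw^{(1)}(\bt)$ equals
\[
\hat{\bu}^{(1)}(\bt)=\argmin_{\bu^{(1)}}\bigl\{
\bu^{(1)\T}\bJ^{(1|2)}\bu^{(1)}/2-\bu^{(1)\T}\bm{\tau}_\lambda(\bt)
+\lambda\|\bu^{(1)}\|_1\bigr\},
\]
where
\[
\bJ^{(1|2)}=\bJ^{(11)}-\bJ^{(12)}\bJ^{(22)-1}\bJ^{(21)},\qquad
\bm{\tau}_\lambda(\bt)=\bt^{(1)}-\bJ^{(12)}\bJ^{(22)-1}(\bt^{(2)}-\pd).
\]

Now put $\bt=\bs_n$. For fixed $M$ and large $n$, Lemmas \ref{lem:loc} and
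\ref{lem:approx} show that on the event $|\bs_n|\le M$ the minimum in
\eqref{eq:est} is attained, $\bu_n\in\cV$, and
$|\bu_n-\bw(\bs_n)|\le\varepsilon_n$. By (R3),
$\sup_n\mathrm{P}(|\bs_n|>M)\to0$ as $M\to\infty$. We have thus proved
Theorem 1 of USMN.

\begin{thm}\label{thm:exp}
Under (C1)--(C4), the minimum in \eqref{eq:est} is attained with probability
tending to one, and $\bu_n=\bw(\bs_n)+\op(1)$. For $0<q<1$ we have
$\mathrm{P}(\hb^{(1)}=\bm{0})\to1$, hence $n^{1/(2q)}\hb^{(1)}=\op(1)$, and
\[
\sqrt n(\hb^{(2)}-\bb^{*(2)})=\bJ^{(22)-1}(\bs_n^{(2)}-\pd)+\op(1).
\]
For $q=1$ we have $\sqrt n\,\hb^{(1)}=\hat{\bu}^{(1)}(\bs_n)+\op(1)$ and
\[
\sqrt n(\hb^{(2)}-\bb^{*(2)})
=\bJ^{(22)-1}\{\bs_n^{(2)}-\pd-\bJ^{(21)}\hat{\bu}^{(1)}(\bs_n)\}+\op(1).
\]
\end{thm}

Because $\bw$ is continuous, (R3) and Slutsky's lemma give the limit law.

\begin{coro}\label{cor:law}
Under (C1)--(C4), $(\bu_n,\bs_n)\dto(\bw(\bs),\bs)$.
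\end{coro}

\section{Information criterion}
\label{sec:ic}
Let $\tilde g_i$ and $\tilde{\bs}_n$ be computed from an independent copy of
the responses. The AIC corrects $-2\sum_ig_i(\hb)$ by adding twice an
estimate of the mean of
\[
z_n=\sum_{i=1}^n\{g_i(\hb)-g_i(\bb^*)\}
-\sum_{i=1}^n\{\tilde g_i(\hb)-\tilde g_i(\bb^*)\}.
\]
Following USMN, we call $\E[z^{\mathrm{limit}}]$ the asymptotic bias, where
$z^{\mathrm{limit}}$ is the limit of $z_n$ in distribution.

Apply \eqref{eq:lr} to both samples. The function $H_n$ is the same for the
two, so it cancels:
\begin{equation}
z_n=\bu_n^{\T}(\bs_n-\tilde{\bs}_n).
\label{eq:z}
\end{equation}
Since $\tilde{\bs}_n$ is independent of $(\bu_n,\bs_n)$, Corollary
\ref{cor:law} gives $z^{\mathrm{limit}}=\bw(\bs)^{\T}(\bs-\tilde{\bs})$, with
$\tilde{\bs}$ an independent copy of $\bs$. This variable is integrable
because $\bw$ is Lipschitz, and its mean is $\E[\bw(\bs)^{\T}\bs]$. Writing
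$\bs^{(1|2)}=\bs^{(1)}-\bJ^{(12)}\bJ^{(22)-1}\bs^{(2)}$, we get from
\eqref{eq:w2} that
\[
\bw(\bs)^{\T}\bs=\bs^{(2)\T}\bJ^{(22)-1}(\bs^{(2)}-\pd)
+\bw^{(1)}(\bs)^{\T}\bs^{(1|2)} .
\]
The first term has mean $|\cJ^{(2)}|$, since
$\bs^{(2)}\sim\mathrm{N}(\bm{0},\bJ^{(22)})$. The second vanishes when $q<1$.
This proves Theorem 2 of USMN.

\begin{thm}\label{thm:bias}
Under (C1)--(C4), $z_n$ converges in distribution, and
\[
\E[z^{\mathrm{limit}}]=
\begin{cases}
|\cJ^{(2)}| & (0<q<1),\\
|\cJ^{(2)}|+K & (q=1),
\end{cases}
\qquad\text{where }K=\E[\hat{\bu}^{(1)}(\bs)^{\T}\bs^{(1|2)}].
\]
\end{thm}

The criterion of USMN results from substituting the active set
$\hat{\cJ}^{(2)}=\{j:\hat\beta_{\lambda,j}\ne0\}$ for $\cJ^{(2)}$ and a Monte
Carlo estimate $\hat K$ for $K$:
\[
\mathrm{AIC}_\lambda=-2\sum_{i=1}^ng_i(\hb)+2|\hat{\cJ}^{(2)}|
+2\hat K\,1_{\{q=1\}} .
\]
For $q<1$, Theorem \ref{thm:exp} shows that $\hat{\cJ}^{(2)}=\cJ^{(2)}$ with
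probability tending to one. For $q=1$, the accuracy of the substitution is a
separate question, which neither their theorems nor ours address; see
\citet{UmeNin16}.

\section{Moment convergence}
\label{sec:moment}
We now show that the actual bias $\E[z_n]$ tends to the asymptotic bias. As
in the corresponding section of USMN, $\cB$ is here assumed to be bounded.
Put $D=\sup_{\bb\in\cB}|\bb-\bb^*|$, so that $D\ge\delta$.

Let $n\ge n_0$. If $R(\bs_n)<\delta\sqrt n$, Lemma \ref{lem:loc} gives
$|\bu_n|\le R(\bs_n)$. Otherwise
$|\bu_n|\le D\sqrt n\le(D/\delta)R(\bs_n)$. Hence, for every sample,
\begin{equation}
|\bu_n|\le\frac{D}{c\delta}\,(|\bs_n|+L).
\label{eq:dom}
\end{equation}
By (R3), every moment of $(\bu_n,\bs_n)$ is therefore bounded in $n$. So
$F(\bu_n,\bs_n)$ is uniformly integrable for any continuous $F$ of polynomial
growth, and its mean converges by Corollary \ref{cor:law}. The choice
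$F(\bu,\bt)=\bu^{\T}\bt$ covers the bias, because \eqref{eq:z} and
independence give $\E[z_n]=\E[\bu_n^{\T}\bs_n]$. We arrive at the following
result.

\begin{thm}\label{thm:mom}
Assume (C1)--(C4), and let $\cB$ be bounded. Then
$\E[F(\bu_n,\bs_n)]\to\E[F(\bw(\bs),\bs)]$ for every continuous function $F$
of at most polynomial growth. In particular,
$\E[z_n]\to\E[z^{\mathrm{limit}}]$.
\end{thm}

This contains Theorem 4 of USMN and their conclusion about the bias. Their
additional conditions (C5)--(C7) are not needed. These require eigenvalue
bounds for the information matrix over all of $\cB$, and polynomial rates of
convergence for the Hessian and the log-likelihood.

\section{Discussion}
\label{sec:disc}
The proof is short for four reasons. First, by \eqref{eq:mgf}, the expansion
that makes the likelihood locally quadratic also supplies the limit law and
the moments of the score. Second, inequality \eqref{eq:key} replaces three
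separate arguments, for consistency, for the $\sqrt n$ rate and for large
deviations. Third, on $\cV$ the limiting objective is strongly convex for
every $q$. One scaling and the comparison \eqref{eq:growth} therefore cover
both cases, with no argmin theorem for random non-convex functions. Fourth,
\eqref{eq:z} is exact and leaves no remainder whose expectation must be
controlled.

The argument uses the natural link and the fixed design, which make $H_n$
non-random, and it uses the correctness of the model in \eqref{eq:mgf}. This
is precisely the setting of USMN. For other links, or for quasi-likelihoods
of stochastic processes, the Hessian is in general random and our proof of
\eqref{eq:dom} does not apply. The theory of \citet{Yos11} and
\citet{KinYos19} is designed for such models.

\appendix
\section{Proofs}
\subsection{Proof of Lemma \ref{lem:H}}
\label{app:H}
By (C1), the map $(\bX,\bb)\mapsto\bX^{\T}a''(\bX\bb)\bX$ is uniformly
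continuous on the product of $\cX$ and a small closed ball around $\bb^*$.
Together with (C2), this shows that $\bJ_n(\bb)\to\bJ$ as $n\to\infty$ and
$\bb\to\bb^*$ jointly. Moreover,
\[
H_n(\bm{0})=0,\qquad H_n'(\bm{0})=\bm{0},\qquad
H_n''(\bu)=\bJ_n(\bb^*+\bu/\sqrt n).
\]
Any bounded set lies in $\cU_n$ for large $n$, and $H_n''\to\bJ$ uniformly on
it. Integrating along segments from the origin gives (R1).

The same joint convergence provides $\delta$ and $n_0$ such that, for
$n\ge n_0$, the ball $|\bu|\le\delta\sqrt n$ lies in $\cU_n$ and the
eigenvalues of $H_n''$ are at least $2c$ on it. On this ball,
$H_n(\bu)\ge c|\bu|^2$. For $\bu\in\cU_n$ outside it, put
$\alpha=\delta\sqrt n/|\bu|<1$. Convexity gives
$H_n(\bu)\ge H_n(\alpha\bu)/\alpha\ge c\delta\sqrt n\,|\bu|$, which proves
(R2).

For (R3) we use the continuity theorem for moment generating functions
(\citealt{Cur42}, with the Cram\'er--Wold device). It states that if the
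moment generating functions of a sequence of random vectors are eventually
finite on a fixed neighborhood of the origin, and converge there to the
finite moment generating function of a random vector, then the sequence
converges to that vector in distribution. By \eqref{eq:mgf} and (R1),
$\E[\exp(\bu^{\T}\bs_n)]\to\exp(\bu^{\T}\bJ\bu/2)$, so $\bs_n\dto\bs$. Taking
for $\bu$ the coordinate vectors and their negatives, and using
$|x|^k\le k!\,(e^x+e^{-x})$, we also get
$\limsup_n\E[|\bs_n|^k]<\infty$. Each $\bs_n$ has finite moments, so the
supremum over all $n$ is finite. \qed

\subsection{Proof of Lemma \ref{lem:approx}}
\label{app:approx}
Throughout, $|\bt|\le M$, and ``large $n$'' refers to a threshold that does
not depend on $\bt$. By Lemma \ref{lem:loc} and the continuity of $\bw$,
there is a fixed closed ball $\cS$ centered at the origin that, for large
$n$, lies in $\cU_n$ and contains $\bw(\bt)$ and every minimizer $\bu$ of
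$\nu_n(\cdot\,;\bt)$.

We first show that $\bu\in\cV$, which needs proof only when $q<1$. By (R1),
there is a constant $A$ such that $|H_n'(\bv)-\bt|\le A$ for all $\bv\in\cS$
and large $n$. By (C4), $p_\lambda(\beta)/|\beta|\to\infty$ as $\beta\to0$.
Hence, for large $n$, we have $\sqrt n\,p_\lambda(v_j/\sqrt n)>A|v_j|$
whenever $\bv\in\cS$ and $v_j\ne0$. Suppose that $u_j\ne0$ for some
$j\in\cJ^{(1)}$, and replace $u_j$ by $0$. The vector stays in $\cS$, the
quantity $H_n(\bu)-\bu^{\T}\bt$ increases by at most $A|u_j|$, and
$\Pi_n(\bu)$ decreases by more than $A|u_j|$. This contradicts minimality.

Both $\bu$ and $\bw(\bt)$ therefore lie in $\cS\cap\cV$. The number
\[
\Delta_n=\sup_{\bv\in\cS\cap\cV}|\nu_n(\bv;\bt)-\nu(\bv;\bt)|
\]
does not depend on $\bt$, and it tends to $0$ by \eqref{eq:limit}. By
\eqref{eq:growth} and the minimality of $\bu$,
\[
c|\bu-\bw(\bt)|^2
\le\nu_n(\bu;\bt)-\nu_n(\bw(\bt);\bt)+2\Delta_n\le2\Delta_n .
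\]
Take $\varepsilon_n=(2\Delta_n/c)^{1/2}$. \qed

\begin{thebibliography}{99}
\small

\bibitem[Akaike(1973)]{Aka73}
Akaike, H. (1973). Information theory and an extension of the maximum
likelihood principle. In \emph{Second International Symposium on Information
Theory}, 267--281. Akad\'emiai Kiad\'o.

\bibitem[Bellec and Kuchibhotla(2019)]{BelKuc19}
Bellec, P. C. and Kuchibhotla, A. K. (2019). First order expansion of convex
regularized estimators. arXiv:1910.05480.

\bibitem[Bonnans and Shapiro(2000)]{BonSha00}
Bonnans, J. F. and Shapiro, A. (2000). \emph{Perturbation Analysis of
Optimization Problems}. Springer.

\bibitem[Curtiss(1942)]{Cur42}
Curtiss, J. H. (1942). A note on the theory of moment generating functions.
\emph{Ann. Math. Statist.} 13, 430--433.

\bibitem[Efron(1986)]{Efr86}
Efron, B. (1986). How biased is the apparent error rate of a prediction rule?
\emph{J. Amer. Statist. Assoc.} 81, 461--470.

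\bibitem[Fahrmeir and Kaufmann(1985)]{FahKau85}
Fahrmeir, L. and Kaufmann, H. (1985). Consistency and asymptotic normality of
the maximum likelihood estimator in generalized linear models.
\emph{Ann. Statist.} 13, 342--368.

\bibitem[Fan and Li(2001)]{FanLi01}
Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized
likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} 96,
1348--1360.

\bibitem[Frank and Friedman(1993)]{FraFri93}
Frank, I. E. and Friedman, J. H. (1993). A statistical view of some
chemometrics regression tools. \emph{Technometrics} 35, 109--135.

\bibitem[Hejn\'y et~al.(2025)]{HejWalBog25}
Hejn\'y, I., Wallin, J. and Bogdan, M. (2025). Asymptotic distribution of
low-dimensional patterns induced by non-differentiable regularizers under
general loss functions. arXiv:2506.12621.

\bibitem[Hjort and Pollard(1993)]{HjoPol93}
Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex
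processes. Preprint, available as arXiv:1107.3806.

\bibitem[Kinoshita and Yoshida(2019)]{KinYos19}
Kinoshita, Y. and Yoshida, N. (2019). Penalized quasi likelihood estimation
for variable selection. arXiv:1910.12871.

\bibitem[Knight and Fu(2000)]{KniFu00}
Knight, K. and Fu, W. (2000). Asymptotics for lasso-type estimators.
\emph{Ann. Statist.} 28, 1356--1378.

\bibitem[Masuda and Shimizu(2017)]{MasShi17}
Masuda, H. and Shimizu, Y. (2017). Moment convergence in regularized
estimation under multiple and mixed-rates asymptotics.
\emph{Math. Methods Statist.} 26, 81--110.

\bibitem[Ninomiya and Kawano(2016)]{NinKaw16}
Ninomiya, Y. and Kawano, S. (2016). AIC for the Lasso in generalized linear
models. \emph{Electron. J. Statist.} 10, 2537--2560.

\bibitem[Radchenko(2005)]{Rad05}
Radchenko, P. (2005). Reweighting the Lasso. In \emph{2005 Proceedings of the
American Statistical Association}.

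\bibitem[Spokoiny(2024)]{Spo24}
Spokoiny, V. (2024). Estimation for SLS models: finite sample guarantees.
Preprint.

\bibitem[Tibshirani(1996)]{Tib96}
Tibshirani, R. (1996). Regression shrinkage and selection via the lasso.
\emph{J. Roy. Statist. Soc. Ser. B} 58, 267--288.

\bibitem[Umezu and Ninomiya(2016)]{UmeNin16}
Umezu, Y. and Ninomiya, Y. (2016). On the consistency of the bias correction
term of the AIC for the non-concave penalized likelihood method.
arXiv:1603.07843.

\bibitem[Umezu et~al.(2015)]{USMN15}
Umezu, Y., Shimizu, Y., Masuda, H. and Ninomiya, Y. (2015). AIC for the
non-concave penalized likelihood method. arXiv:1509.01688. Published in
\emph{Ann. Inst. Statist. Math.} 71 (2019), 247--274. Theorem and condition
numbers refer to the arXiv version.

\bibitem[Yoshida(2011)]{Yos11}
Yoshida, N. (2011). Polynomial type large deviation inequalities and
quasi-likelihood analysis for stochastic differential equations.
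\emph{Ann. Inst. Statist. Math.} 63, 431--479.

\bibitem[Yoshida(2021)]{Yos21}
Yoshida, N. (2021). Simplified quasi-likelihood analysis for a locally
asymptotically quadratic random field. arXiv:2102.12460.

\bibitem[Zhang(2010)]{Zha10}
Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave
penalty. \emph{Ann. Statist.} 38, 894--942.

\bibitem[Zou et~al.(2007)]{ZouHasTib07}
Zou, H., Hastie, T. and Tibshirani, R. (2007). On the ``degrees of freedom''
of the lasso. \emph{Ann. Statist.} 35, 2173--2192.

\end{thebibliography}
\end{document}
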